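# Exact Shapley Fairness from Unbiased Estimates with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Shapley value* (SV) is used to price data, reward contributors and explain predictions because of the axioms it satisfies. In practice it is estimated by sampling, and the estimates break those axioms. *Can an estimate be exactly fair on every run and still equal the SV on average?* We show that it can. Any unbiased estimator for $n$ players can be converted into an unbiased estimator whose every output satisfies nullity, symmetry and efficiency. For any $q\ge1$, the conversion never uses more than $2nq+O(n^3\log n)$ further utility evaluations. For bounded utilities it adds only $O(n^2/q^2)$ to the mean squared error, so exact fairness has vanishing relative cost. In particular, the SV is a lottery over deterministic rules that satisfy these three axioms and read polynomially many coalitions. If the budget need only be bounded in expectation, we can also enforce desirability and correct signs. Enforcing additivity or strict desirability on every run requires an exponential budget.

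## 1 Introduction

The *Shapley value* (Shapley 1953) is a standard tool for data valuation (Ghorbani and Zou 2019) and feature attribution (Lundberg and Lee 2017). Let $N=\{1,\dots,n\}$ be a set of players, such as training examples, and let $v:2^N\to\mathbb R$ be a utility function, or *game*. The SV is

$$\phi=\mathbb E_\pi[\sigma(\pi)],\qquad \sigma_i(\pi)=v(P_i^\pi\cup\{i\})-v(P_i^\pi),\tag{1}$$

where $\pi$ is a uniformly random ordering of $N$ and $P_i^\pi$ is the set of predecessors of $i$.

Computing (1) takes $2^n$ evaluations of $v$, so one samples. Zhou et al. (2023) pointed out that sampling undermines the reason for choosing the SV: two identical training examples can receive different prices. They relaxed the axioms to hold up to a tolerance and with high probability, and they studied unbiased estimators that meet the relaxed axioms cheaply. Their work leads to a sharper question. *(i) Can an unbiased estimator with a polynomial budget satisfy the axioms with no tolerance and no failure probability?*

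Both requirements matter. Exact axioms protect the players in the payment that is actually made. Unbiasedness ensures that no player is systematically underpaid, and it gives the expected payments every property of the SV.

The two requirements appear to conflict. A symmetric estimator may pay two players differently only after it has seen evidence that they differ, and such evidence can be exponentially rare. Most runs must then pay them equally, so the few runs that find the evidence must carry an exact correction. This correction must in turn respect every symmetry that has not yet been refuted, which calls for a further correction. We show that this recursion can be completed exactly with polynomially many evaluations.

The next question is the price. *(ii) How much accuracy does exact fairness cost?* Our method wraps an arbitrary unbiased estimator. The error it adds decays quadratically in the added budget, whereas sampling error decays only linearly.

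Our contributions are the following.

- We convert any unbiased estimator into an unbiased one that always satisfies nullity, symmetry and efficiency. The conversion has a fixed polynomial budget, runs in polynomial time, and makes no assumption on the game (Theorem 1).
- We deduce that the SV is a lottery over fair rules of polynomial query complexity (Corollary 1), and that the relative cost of fairness vanishes once the budget is well above $n^3\log n$ (Corollary 2).
- With a budget that is polynomial in expectation, we also enforce desirability and correct signs (Theorem 2).

## 2 Preliminaries

**Fairness of SV.** Throughout, $n\ge2$, the utility $v$ is deterministic, $c=v(N)-v(\emptyset)$, and $\|\cdot\|$ is the Euclidean norm. Consider the following conditions on a vector $x\in\mathbb R^n$.

- **F1. Nullity:** if $v(S\cup\{i\})=v(S)$ for all $S$, then $x_i=0$.
- **F2. Symmetry:** if $v(S\cup\{i\})=v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$, then $x_i=x_j$.
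- **F3. Efficiency:** $\sum_i x_i=c$.
- **F4. Desirability:** if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$, then $x_i\ge x_j$.
- **F5. Sign:** if all marginal contributions of $i$ are nonnegative (nonpositive), then so is $x_i$.

We call $x$ *fair* if it satisfies F1–F3, and *strongly fair* if it satisfies F1–F5. Both sets of vectors are convex and contain $\phi$. Together with additivity in $v$, F1–F3 characterise the SV. *Strict desirability* requires $x_i>x_j$ when the premise of F4 holds with at least one strict inequality.

**Sampling-based estimations.** An estimator is a randomised algorithm that evaluates $v$ on coalitions of its choice. Its *budget* is the number of coalitions evaluated. It is *unbiased* if its output $Z$ has $\mathbb EZ=\phi$ for every game. We write $\mathrm{MSE}(Z)=\mathbb E\|Z-\phi\|^2$.

Permutation sampling (Castro, Gómez and Tejada 2009) is unbiased and satisfies F1 and F3, but not F2. Liben-Nowell et al. (2012) analyse it for supermodular games and discuss the fairness of the approximation. Regression and sample-reuse estimators (Covert and Lee 2021; Li and Yu 2024) generally violate both F1 and F2. The Bayesian estimator of Zhou, Mee, Zhou and Zheng (2027) is symmetric when its design is permutation invariant. They show that such a design consists of complete coalition-size layers, and therefore relax symmetry. The rule of Hiraki et al. (2026) is fair on a large class of games and uses $2n+2$ evaluations, but in general it differs from the SV. We know of no earlier unbiased estimator that satisfies F2 on all games with a fixed subexponential budget.

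**Unbiased estimation under constraints.** Combining an ex-ante guarantee with an ex-post one is the "best of both worlds" approach in fair division (Aziz et al. 2024). Randomised debiasing (Rhee and Glynn 2015) and combinatorial Bernoulli factories (Niazadeh, Paes Leme and Schneider 2021) attain exact means using a random, unbounded number of samples. The factory of Paes Leme and Niazadeh (2026) has expected cost polynomial in the inverse distance to the boundary of the feasible set. That bound does not help here, because exact and near ties between players put us on or exponentially close to the boundary.

## 3 Exact Fairness for Shapley Value Estimates

### 3.1 Fairness Axioms for Every Run

**Definition 1 (Exact Shapley Fairness).** An estimator is *exactly Shapley fair* if it is unbiased and, on every game, its output is fair with probability one.

Such an estimator satisfies additivity and strict desirability in expectation. Neither can be required of every run. The next observation is elementary, and part (b) reflects the known form of linear symmetric values (Ruiz, Valenciano and Zarzuelo 1998). All proofs are in Appendix B.

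**Proposition 1.** Suppose an estimator satisfies F2 with probability one on every game.

(a) If it also satisfies strict desirability with probability one, its budget on the zero game is at least $2^n-2$.

(b) If it is unbiased, and is additive in $v$ for each random seed, its worst-case budget is at least $\binom n{\lfloor n/2\rfloor}$.

### 3.2 Fairness Guarantees and Their Budgets

Let $\Lambda=c^2+\max_\pi\|\sigma(\pi)\|^2$. If $v$ takes values in $[0,1]$, then $\Lambda\le n+1$, and $\Lambda\le2$ if $v$ is also monotone. The algorithm does not need to know $\Lambda$.

**Theorem 1 (Fixed budget).** Let $Z$ be any unbiased estimator and let $q\ge1$ be an integer. Algorithm 1 runs $Z$ once. On every run it makes at most
$$2nq+O(n^3\log n)$$
further evaluations and $\mathrm{poly}(n,q)$ further arithmetic operations. It is exactly Shapley fair, and its output $\varphi$ satisfies
$$\mathrm{MSE}(\varphi)\le\mathrm{MSE}(Z)+\frac{88\,n\Lambda}{q^2}.$$

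**Corollary 1.** As a map on all real-valued games, the SV is a finite convex combination of deterministic rules, each of which satisfies F1–F3 and adaptively evaluates $O(n^3\log n)$ coalitions.

For utilities in $[0,1]$, a standard sample-reuse estimator has MSE at most $10n/m$ from $m$ samples. Exact fairness preserves this bound to first order.

**Corollary 2.** For every $m\ge n^3$ there is an exactly Shapley fair estimator with budget at most $m+O(nm^{2/3}+n^3\log n)$ whose MSE, for utilities in $[0,1]$, is at most
$$\bigl(1+O(nm^{-1/3})\bigr)\frac{10n}{m}.$$

The inequality axioms can be added if the budget is allowed to be random.

**Theorem 2 (Expected budget).** Let $v$ take values in $[0,1]$. Let $Z$ be unbiased with $\mathbb E\exp(\|Z-\phi\|^2/s^2)\le2$ for a known $s$, and let $0<\delta\le\min(1,s)$. There is an unbiased estimator $\varphi$ that is strongly fair with probability one and satisfies
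$$\mathrm{MSE}(\varphi)\le\mathrm{MSE}(Z)+\delta^2 .$$
It runs $Z$ at most once and makes $O\bigl(n^{12}s^2\delta^{-3}\log(2+s+1/\delta)\bigr)$ further evaluations in expectation.

For the sample-reuse estimator, Hoeffding's inequality in Hilbert space (Pinelis 1994) allows $s^2=\Theta(n/m)$. Taking $\delta^2=s^2m^{-1/5}$ then costs $O(n^{12}m^{4/5}\log m)$ further evaluations. Both relative overheads again vanish once $m$ exceeds a fixed polynomial in $n$. Theorem 2 is a possibility result: its polynomial is large, and it makes no claim about running time.

## 4 Fairness via Witness-Guided Estimation

Algorithm 1 has two components. *Splitting* records which players have been proved different. *Settling* pays a correction in a way that respects the remaining ties. Pseudo-code is in Appendix A.

### 4.1 Splitting Players using Witnesses

Add an artificial null player $0$. Set $N_0=N\cup\{0\}$ and $v(S)=v(S\setminus\{0\})$. Write $(ij)$ for the transposition of $i$ and $j$. A *witness* for a pair $\{i,j\}\subseteq N_0$ is a coalition $S\subseteq N_0$ with $v(S)\ne v((ij)S)$. Two real players have no witness exactly when they are symmetric. The pair $\{i,0\}$ has no witness exactly when $i$ is null.

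A partition $\mathcal P$ of $N_0$ is *sound* if any two players in different blocks have a witness. Its *zero block* is the block containing $0$. Let $\Gamma_{\mathcal P}$ be the group of permutations that fix $0$ and map each block to itself. It acts on coalitions, orderings and lists in the natural way, and on vectors by $(\gamma x)_{\gamma(i)}=x_i$. We use two maps.

- $M_{\mathcal P}x$ is the average of $\gamma x$ over $\gamma\in\Gamma_{\mathcal P}$. It averages the real players within each block.
- $Q_{\mathcal P}$ is the orthogonal projection onto the affine space of vectors that have sum $c$ and vanish on the zero block. The algorithm ensures that this space is nonempty.

Both maps are affine, are 1-Lipschitz and commute with $\Gamma_{\mathcal P}$. If $\mathcal P$ is sound, then $Q_{\mathcal P}M_{\mathcal P}x$ is fair for every $x$.

We look for witnesses by comparing coalitions with randomly permuted copies, as in tests for partial symmetry (Blais, Weinstein and Yoshida 2015). One witness is enough to split a block. Since $(ij)=(ik)(kj)(ik)$, a witness for $\{i,j\}$ gives one for $\{i,k\}$ or $\{k,j\}$ after two more evaluations. The procedure SPLIT repeats this step until the pairs without a known witness form an equivalence relation. For a list $L$ of coalitions, let $v(L)$ be the list of their values.

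**Lemma 1.** Suppose SPLIT is called on a sound partition $\mathcal P$ and returns $(\mathcal P',L)$.

(a) $\mathcal P'$ is sound and strictly refines $\mathcal P$.

(b) $|L|=O(n+k)$, where $k$ is the number of newly separated pairs.

(c) Let $\gamma\in\Gamma_{\mathcal P}$ satisfy $v(\gamma L)=v(L)$. The outcome $(\gamma\mathcal P',\gamma L)$ on the $\gamma$-image of the input is exactly as likely as $(\mathcal P',L)$ on the original input.

### 4.2 Settling the Bias via Exchangeable Pairs

The vector $Q_{\mathcal P}M_{\mathcal P}Z$ is fair, but its mean falls short of $\phi$ by $\phi-Q_{\mathcal P}M_{\mathcal P}\phi$. Each trial of Algorithm 1 produces an unbiased estimate $x$ of this shortfall, which is zero unless the trial finds a new witness. We cannot simply add $x$, because it may break a true symmetry.

A *state* is a triple $\omega=(\mathcal P,x,L)$, where $x$ is the vector still owed and $L$ is a list of coalitions. For $\gamma\in\Gamma_{\mathcal P}$, let $\gamma\omega=(\mathcal P,\gamma x,\gamma L)$.

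**Definition 2 (Balance).** A permutation $\gamma\in\Gamma_{\mathcal P}$ is *invisible* to $\omega$ if $v(\gamma L)=v(L)$. A finitely supported measure $\mu$ on states is *balanced* if $\mu(\gamma\omega)=\mu(\omega)$ whenever $\gamma$ is invisible to $\omega$.

Paying $M_{\mathcal P}x$ leaves the debt $\mathbb E_\tau[x-\tau x]$, where $\tau$ is uniform in $\Gamma_{\mathcal P}$. Under a balanced measure the terms with invisible $\tau$ cancel, by the antisymmetry principle for exchangeable pairs (Stein 1986). A visible $\tau$ yields a new witness. The remaining debt is therefore passed to a strictly finer partition, which can happen at most $n$ times.

Two quantities could still grow exponentially along this recursion.

The first is the list. Keeping both $L$ and $\tau L$ would preserve balance but double the length at every step. The procedure SETTLE keeps only one of them. Let $S$ and $S'$ be entries of the kept and discarded lists with different values, and draw a third coalition $R$ from their common orbit. If $v(R)\ne v(S')$, we split without using the kept list. Otherwise $v(R)\neq v(S)$, and we split without using the discarded list. In both cases balance survives and the list grows only additively.

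The second is the debt. We follow one of the two terms $x$ and $-\tau x$ at random, which doubles its size. SETTLE therefore makes $h=\lceil7\ln(3n)\rceil$ preliminary tests before it pays. A failed preliminary test refines the partition without changing the debt.

**Proposition 2.** Start SETTLE from a state $(\mathcal P,x,L)$ in which $\mathcal P$ is sound and $x$ has sum zero and vanishes on the zero block. Let $Y$ be the vector returned.

(a) $Y$ has sum zero and satisfies F1 and F2.

(b) $\mathbb E\|Y\|^2\le22\|x\|^2$.

(c) For any balanced measure $\mu$ on such states, $\sum_\omega\mu(\omega)\,\mathbb E[Y\mid\omega]=\sum_\omega\mu(\omega)\,x(\omega)$.

Algorithm 1 averages $q$ trials that share one evolving partition, as in online-to-batch conversion (Cesa-Bianchi, Conconi and Gentile 2004). However large $q$ is, at most $n$ trials make a correction. This is why the added error is of order $q^{-2}$.

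### 4.3 Desirability via Lazy Rounding

The corrections above can have either sign, so they need not respect F4 or F5. Theorem 2 uses a different construction. We define an ideal unbiased estimate that measures the difference between each pair of players to an accuracy proportional to how much they differ. Computing it may take exponentially many evaluations, but approximating it to within $\lambda$ takes a number proportional to $1/\lambda$. We then express it as a lottery over strongly fair vectors, most of which depend only on a coarse approximation.

Refining an approximation only when needed is a standard device in exact simulation (Łatuszyński et al. 2011). We remove the last, exponentially small bias in a rarely used branch, which plays the role of the reserve in Paes Leme and Niazadeh (2026).

## 5 Discussion and Conclusion

Sampling does not force a choice between Shapley's axioms and the Shapley value. Nullity, symmetry and efficiency can hold on every run of an unbiased estimator with a fixed polynomial budget, at a cost that is of lower order than the sampling error.

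Our results are theoretical, and we report no experiments. The algorithms compare utilities for equality, so the utility must be reproducible. Two questions remain open. We do not know whether F4 and F5 can be combined with unbiasedness under a *fixed* polynomial budget. We also do not know whether the term $n^3\log n$ in Theorem 1 can be reduced.

## Appendix A: Algorithm Pseudo-code

Let $C(\pi)$ be the list of the $n+1$ prefixes of $\pi$, and let $\oplus$ denote concatenation. If $\sigma_i(\pi)\ne0$, then $P_i^\pi\cup\{i\}$ is a witness for $\{i,0\}$. We call it a *marginal witness*.

**Algorithm 1** $(Z,q)$.

1. Run $Z$, independently of all other randomness. Set $\mathcal P=\{N_0\}$. Evaluate $C(\pi)$ for any one ordering $\pi$. If there are marginal witnesses, refine $\mathcal P$ by calling SPLIT on them.
2. For $t=1,\dots,q$:
   - (a) Set $\mathcal P_t=\mathcal P$ and $Y_t=0$. Draw independently a uniform ordering $\pi$ and a uniform $\tau\in\Gamma_{\mathcal P}$. Evaluate $L=C(\pi)\oplus\tau C(\pi)$, and set $x=\sigma(\pi)-Q_{\mathcal P}\tau\sigma(\pi)$.
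   - (b) If $\sigma_i(\pi)\neq0$ for some $i$ in the zero block, call SPLIT on the marginal witnesses of all such $i$. Otherwise, if $v(\tau C(\pi))\ne v(C(\pi))$, call SPLIT on the first pair of corresponding entries with different values. In either case the trial is *active*.
   - (c) If the trial is active and SPLIT returned $(\mathcal P',L'')$, set $(Y_t,\mathcal P)=\mathrm{SETTLE}(\mathcal P',x,L\oplus L'')$.
3. Return $\varphi=\frac1q\sum_{t=1}^q\bigl(Q_{\mathcal P_t}M_{\mathcal P_t}Z+Y_t\bigr)$.

**SPLIT.** The input is the current partition $\mathcal P$ and one of two things: a nonempty set of pairs inside blocks, each with a witness, or two coalitions in one $\Gamma_{\mathcal P}$-orbit with different values. Every free choice, including the order of processing, is resolved by one fresh uniform ranking of $N$, with player $0$ ranked first.

1. If two coalitions are given, walk from the first to the second by at most $n$ transpositions inside blocks. The first step that changes the value gives a witness.
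2. Mark the pairs for which a witness was given or found.
3. While some block contains distinct $i,j,k$ with $\{i,j\}$ marked and $\{i,k\},\{k,j\}$ unmarked, take the witness $S$ of $\{i,j\}$ and evaluate
$$S,\quad (ik)S,\quad (kj)(ik)S,\quad (ik)(kj)(ik)S=(ij)S .$$
The first step that changes the value gives a witness for $\{i,k\}$ or $\{k,j\}$. Mark that pair.
4. Divide each block into the classes of the relation "equal or unmarked". Return the new partition and the list of all coalitions whose values were used, including those in the input.

**SETTLE** $(\mathcal P,x,L)$. Set $Y=0$ and $h=\lceil7\ln(3n)\rceil$. Repeat the following round.

1. Draw $\tau_1,\dots,\tau_{h+1}$ independently and uniformly from $\Gamma_{\mathcal P}$. Let $j$ be the first index with $v(\tau_jL)\ne v(L)$, or $\infty$ if there is none.
2. If $j>h$, add $M_{\mathcal P}x$ to $Y$. If $j=\infty$, return $(Y,\mathcal P)$.
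3. If $j\le h$, set $L'=\tau_jL$. If $j=h+1$, replace $(x,L,L')$ by either $(2x,\,L,\,\tau_jL)$ or $(-2\tau_jx,\,\tau_jL,\,L)$, each with probability $1/2$.
4. Let $S$ and $S'$ be the entries of $L$ and $L'$ at the first position where their values differ. Draw $R$ uniformly from their common $\Gamma_{\mathcal P}$-orbit.
   - (a) If $v(R)\ne v(S')$, refine $\mathcal P$ by calling SPLIT on $(R,S')$. Leave $L$ unchanged.
   - (b) Otherwise, refine $\mathcal P$ by calling SPLIT on $(R,S)$, and append the returned list to $L$.

## Appendix B: Proofs and Derivations

### B.1 Proof of Proposition 1

For $\emptyset\ne S\ne N$, let $u_S$ be the game that equals $1$ at $S$ and $0$ elsewhere. On the zero game, F2 forces all outputs to be equal. A run on the zero game that does not evaluate $S$ gives the same output on $u_S$.

(a) In $u_S$, strict desirability ranks every member of $S$ above every nonmember. So each such $S$ is evaluated with probability one.

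(b) Fix the seed. By F2, the output on $u_S$ is constant on $S$ and constant on its complement. Let $d_S$ be the first constant minus the second. For $i,j\notin T$, the players $i$ and $j$ are symmetric in $u_{T\cup\{i\}}+u_{T\cup\{j\}}$. Additivity and F2 then give $d_{T\cup\{i\}}=d_{T\cup\{j\}}$, so $d_S$ depends only on $|S|$. Hence $d_S=0$ on the whole middle layer unless the run on the zero game evaluates that whole layer. Unbiasedness requires $\mathbb E d_S>0$. ∎

### B.2 Proof of Lemma 1

When the loop ends, "equal or unmarked" is transitive within each block. The newly separated pairs are therefore exactly the marked pairs. There is at least one, and each has a witness. This proves (a).

The walk uses $O(n)$ coalitions and each marked pair uses $O(1)$ more. This proves (b).

For (c), apply $\gamma$ to the input and to the random ranking. Since $v(\gamma L)=v(L)$, each step sees the same values as before and makes the $\gamma$-image of the original choice. This maps rankings that produce $(\mathcal P',L)$ to rankings that produce $(\gamma\mathcal P',\gamma L)$. Applying $\gamma^{-1}$ gives the inverse map. ∎

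### B.3 Proof of Proposition 2

For uniform $\tau\in\Gamma_{\mathcal P}$, let $a(\mathcal P,L)=\Pr[v(\tau L)=v(L)]$. If $\gamma$ is invisible, then $a(\mathcal P,\gamma L)=a(\mathcal P,L)$, because $\tau\gamma$ is uniform.

**Lemma 2.** Run one round of SETTLE from a balanced measure $\mu$. Let $\mu'$ be the measure of the states passed to the next round, and let $y(\omega)$ be the expected vector added to $Y$ from state $\omega$. Then $\mu'$ is balanced, and
$$\sum_\omega\mu(\omega)x(\omega)=\sum_\omega\mu(\omega)y(\omega)+\sum_\omega\mu'(\omega)x(\omega).\tag{2}$$

*Proof.* **The identity.** Fix $\omega=(\mathcal P,x,L)$ and write $a=a(\mathcal P,L)$. The expected payment plus the expected vector passed on is
$$(1-a^h)x+a^h\Bigl(M_{\mathcal P}x+\mathbb E_\tau\bigl[(x-\tau x)\mathbf 1\{\tau\text{ visible}\}\bigr]\Bigr).$$
Since $M_{\mathcal P}x=\mathbb E_\tau[\tau x]$, this equals
$$x-a^h\,\mathbb E_\tau\bigl[(x-\tau x)\mathbf 1\{\tau\text{ invisible}\}\bigr].$$
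On pairs with $\tau$ invisible to $\omega$, consider the involution $(\omega,\tau)\mapsto(\tau\omega,\tau^{-1})$. It preserves $\mu$, $a$ and $\mathcal P$, and it negates $x-\tau x$. The last term therefore sums to zero against $\mu$, which proves (2).

**Invariance after step 3.** Let $\nu(\mathcal P,x,L,L')$ be the measure of the variables after step 3. It is zero if $v(L)=v(L')$. Otherwise it equals
$$\begin{aligned}&\Bigl(\mu(\mathcal P,x,L)\sum_{j=1}^h a(\mathcal P,L)^{j-1}+\tfrac12\,\mu(\mathcal P,x/2,L)\,a(\mathcal P,L)^h\Bigr)\Pr_\tau[\tau L=L']\\&\qquad+\tfrac12\sum_{x^\circ}\mu(\mathcal P,x^\circ,L')\,a(\mathcal P,L')^h\,\Pr_\tau\bigl[(-2\tau x^\circ,\tau L')=(x,L)\bigr].\end{aligned}$$
Let $\gamma\in\Gamma_{\mathcal P}$ satisfy $v(\gamma L)=v(L)$. Replace $(x,L)$ by $(\gamma x,\gamma L)$ and keep $L'$ fixed. The first line is unchanged, because $\mu$ is balanced and $\tau\gamma$ is uniform. The second line is unchanged, because $\gamma^{-1}\tau$ is uniform. Thus
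$$\nu(\mathcal P,\gamma x,\gamma L,L')=\nu(\mathcal P,x,L,L').\tag{3}$$

**Balance after step 4.** Let $\omega'$ be a state with partition $\mathcal P'$, and let $\gamma\in\Gamma_{\mathcal P'}$ be invisible to it. The mass $\mu'(\omega')$ is a sum over tuples $(\mathcal P,x,L,L',R)$ and outcomes of SPLIT. In every term, $\mathcal P'$ refines $\mathcal P$ and $L$ is an initial segment of the list of $\omega'$. So $\gamma\in\Gamma_{\mathcal P}$ and (3) applies. Replacing $L$ by $\gamma L$ also leaves unchanged the position selected in step 4, the coalition $S'$, and the orbit from which $R$ is drawn. We match each term with a term of equal mass in $\mu'(\gamma\omega')$.

- In case 4(a), use $(\mathcal P,\gamma x,\gamma L,L',R)$ and the same outcome of SPLIT. The input $(R,S')$ to SPLIT has not changed.
- In case 4(b), let $(\mathcal P',L'')$ be the outcome of SPLIT. Use $(\mathcal P,\gamma x,\gamma L,L',\gamma R)$ and the outcome $(\mathcal P',\gamma L'')$. The list $L''$ is part of the list of $\omega'$ and contains $R$. Hence $v(\gamma L'')=v(L'')$ and $v(\gamma R)=v(R)$, so case 4(b) again applies. Since $\gamma\mathcal P'=\mathcal P'$, Lemma 1(c) shows that the two outcomes are equally likely.

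This matching is injective, so $\mu'(\gamma\omega')\ge\mu'(\omega')$. Applying the same argument to $\gamma\omega'$ and $\gamma^{-1}$ gives equality. ∎

*Proof of Proposition 2.* Every round except the last strictly refines a partition of $n+1$ elements. There are thus at most $n+1$ rounds, and iterating Lemma 2 proves (c).

For (a), the vector $x$ keeps sum zero and keeps vanishing on the zero block when it is scaled, when it is permuted by $\Gamma_{\mathcal P}$, and when $\mathcal P$ is refined. Each payment $M_{\mathcal P}x$ therefore has sum zero, vanishes on the zero block, and is constant on the blocks of a sound partition. So it satisfies F1 and F2, as does the sum of the payments.

For (b), let $D$ be the number of rounds with $j=h+1$. The successive payments have norms at most $\|x\|,2\|x\|,\dots,2^D\|x\|$. Hence $\|Y\|^2\le4\cdot4^D\|x\|^2$. We show by induction on $k$ that
$$\mathbb E\,4^D\le B_k:=2(1+1/n)^k$$
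from any state with at least $n+1-k$ blocks. If $k=0$, the group is trivial and $D=0$. For $k\ge1$, condition on the first round and use $B_{k-1}\ge2$:
$$\mathbb E\,4^D\le a^{h+1}+B_{k-1}\bigl(1-a^h+4a^h(1-a)\bigr)\le B_{k-1}\Bigl(1+a^h\bigl(3-\tfrac72a\bigr)\Bigr).$$
The term $a^h(3-\frac72a)$ is nonpositive if $a\ge6/7$. Otherwise it is at most $3(6/7)^h\le1/n$. This completes the induction. Finally, $4B_n\le8e<22$. ∎

### B.4 Proof of Theorem 1 and Its Corollaries

**Fairness.** After step 1, either some player lies outside the zero block or $c=0$. Hence $Q_{\mathcal P}$ is always defined. All partitions are sound by Lemma 1, so each $Q_{\mathcal P_t}M_{\mathcal P_t}Z$ is fair.

In an active trial, $x$ has sum zero and agrees with $\sigma(\pi)$ on the old zero block. SPLIT removes from that block every player with $\sigma_i(\pi)\neq0$. So Proposition 2 applies, and $Y_t$ has sum zero and satisfies F1 and F2. Thus $\varphi$ is an average of fair vectors.

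**The mean of a correction.** Let $\mathcal F_t$ be the history through trial $t$, excluding $Z$. Condition on $\mathcal F_{t-1}$ and write $\mathcal P=\mathcal P_t$. Since $Q_{\mathcal P}$ is affine,
$$\mathbb E x=\phi-Q_{\mathcal P}M_{\mathcal P}\phi .$$
In an inactive trial, $\tau\sigma(\pi)=\sigma(\tau\pi)$. This vector has sum $c$ and vanishes on the zero block, so $x=\sigma(\pi)-\sigma(\tau\pi)$. The involution $(\pi,\tau)\mapsto(\tau\pi,\tau^{-1})$ preserves probability and inactivity, and it negates $x$. Inactive trials therefore contribute nothing to $\mathbb Ex$.

Next, the measure of the states passed to SETTLE is balanced. Let $\gamma\in\Gamma_{\mathcal P'}$ be invisible to $(\mathcal P',x,L\oplus L'')$, and replace $(\pi,\tau)$ by $(\gamma\pi,\gamma\tau\gamma^{-1})$. Then $L$ becomes $\gamma L$, with the same values. Consequently $\sigma(\gamma\pi)=\gamma\sigma(\pi)$, the vector $x$ becomes $\gamma x$, and the input to SPLIT becomes its $\gamma$-image. By Lemma 1(c), this matches each way of reaching the state with an equally likely way of reaching its $\gamma$-image. Applying $\gamma^{-1}$ inverts the matching.

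Proposition 2(c) now gives
$$\mathbb E[Y_t\mid\mathcal F_{t-1}]=\phi-Q_{\mathcal P_t}M_{\mathcal P_t}\phi .\tag{4}$$

**Unbiasedness and error.** By (4),
$$\varphi-\phi=\frac1q\sum_t\bigl(Q_{\mathcal P_t}M_{\mathcal P_t}Z-Q_{\mathcal P_t}M_{\mathcal P_t}\phi\bigr)+\frac1q\sum_t\bigl(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]\bigr).$$
The first average has norm at most $\|Z-\phi\|$. It has mean zero given $\mathcal F_q$, because $Z$ is unbiased and independent of $\mathcal F_q$. The second average is $\mathcal F_q$-measurable and consists of martingale differences. Hence $\mathbb E\varphi=\phi$ and
$$\mathrm{MSE}(\varphi)\le\mathrm{MSE}(Z)+q^{-2}\sum_t\mathbb E\|Y_t\|^2 .$$

If $k\ge1$ players lie outside the zero block, $Q_{\mathcal P}$ centres their coordinates, adds $c/k$ to each, and sets the others to zero. If $k=0$, it is the zero map. In both cases $\|Q_{\mathcal P}z\|^2\le\|z\|^2+c^2$, so $\|x\|^2\le4\Lambda$. At most $n$ trials are active. By Proposition 2(b), $\sum_t\mathbb E\|Y_t\|^2\le88n\Lambda$.

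**Budget.** All calls to SPLIT refine one evolving partition. There are at most $n$ calls, and each pair is separated at most once. By Lemma 1(b), the calls use $O(n^2)$ coalitions in total, so every list has length $O(n^2)$.

Over the whole run, at most $n$ rounds of SETTLE end with a split and at most $n$ end by returning. Each round makes $O(hn^2)$ evaluations, for a total of $O(n^3\log n)$. Since $v(\emptyset)$ and $v(N)$ are already known, step 2(a) makes at most $2n$ evaluations per trial. Every step takes polynomially many operations. ∎

*Proof of Corollary 1.* Take $Z=\sigma(\pi)$ for a uniform $\pi$, and take $q=1$. A uniform ordering of $N$ induces independent uniform orderings of the blocks, and hence a uniform element of $\Gamma_{\mathcal P}$. All random choices can therefore be generated from a bounded number of uniform orderings and fair coins, drawn without reference to $v$. Fixing this seed gives the deterministic rules. ∎

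*Proof of Corollary 2.* We use the known sampling distribution with $p_k\propto(k(n-k))^{-1/2}$ on sizes $1\le k\le n-1$ (Li and Yu 2024). Comparing coefficients of $v(S)$ in (1) gives
$$\phi=\frac cn\mathbf 1+\sum_{k=1}^{n-1}\frac{n}{k(n-k)}\,\mathbb E_{|S|=k}\Bigl[v(S)\bigl(\mathbf 1_S-\tfrac kn\mathbf 1\bigr)\Bigr].$$
Draw $k$ with probability $p_k$, draw a uniform $S$ of size $k$, and divide the corresponding term by $p_k$. Since $\|\mathbf 1_S-\frac kn\mathbf 1\|^2=k(n-k)/n$, the result has squared norm at most
$$n\Bigl(\sum_{k=1}^{n-1}\frac1{\sqrt{k(n-k)}}\Bigr)^2\le n\Bigl(\int_0^1\frac{dt}{\sqrt{t(1-t)}}\Bigr)^2<10n,$$
where the first inequality uses convexity of the integrand. Averaging $m$ draws and adding $\frac cn\mathbf 1$ gives $\mathrm{MSE}(Z)\le10n/m$. Apply Theorem 1 with $q=\lceil m^{2/3}\rceil$. ∎

### B.5 Proof of Theorem 2

For a pair $e=(i,j)$ with $0\le j<i\le n$, let $\ell_e(x)=x_i-x_j$, where $x_0=0$. There are at most $n^2$ pairs, and $|\ell_e(x)|\le2\|x\|$.

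Let $D_e=v(S\cup\{i\})-v(S\cup\{j\})$, where $S\subseteq N\setminus\{i,j\}$ has uniform size and is uniform given its size. Then $\mathbb ED_e=\ell_e(\phi)$. For $j=0$ this is (1). For $j\ne0$ it follows from (1) and the identity
$$\frac{k!(n-1-k)!+(k+1)!(n-2-k)!}{n!}=\frac{k!(n-2-k)!}{(n-1)!}.$$
A vector $x$ with sum $c$ is strongly fair exactly when every nonzero $\ell_e(x)$ has a sign that $D_e$ can take.

Let $B_e$ equal the sign of $D_e$ with probability $|D_e|$, and equal $0$ otherwise. Then $\mathbb EB_e=\ell_e(\phi)$. Put $d_e=\Pr[B_e\ne0]\ge|\ell_e(\phi)|$, and put $\kappa=2n^2$.

**Lemma 3.** Let $z$ have sum $c'$, where $c'=0$ or $|c'|>n^2\epsilon$. There is a vector $x=\mathrm{snap}_\epsilon(z)$ with sum $c'$ and $\|x-z\|\le\kappa\epsilon$ such that, for every pair $e$, we have $\ell_e(x)\ell_e(z)\ge0$, and $\ell_e(x)=0$ if $|\ell_e(z)|\le\epsilon$.

*Proof.* By negation we may assume $c'\ge0$. Sort $z_0=0,z_1,\dots,z_n$, and contract every consecutive gap of length at most $\epsilon$, keeping $z_0$ fixed. This moves $z$ by at most $n^2\epsilon$ in $\ell_1$ norm.

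Let $m_+$ and $m_-$ be the positive and negative masses of the result. If $m_+>0$, multiply the positive entries by $(m_-+c')/m_+$. If $m_+=0$, then $c'\le n^2\epsilon$, so $c'=0$, and we take $x=0$. This restores the sum and moves the vector by at most another $n^2\epsilon$ in $\ell_1$ norm. Both steps preserve ties and weak order. ∎

Until Step 6, assume that $c=0$ or $|c|\ge\delta/(2\sqrt n)$. Set
$$p=\frac1{10\kappa},\qquad \epsilon=\frac{\delta}{5\kappa(n+1)},\qquad w_t=(1-p)^t,\qquad\lambda_t=\frac{\epsilon\,w_t}{12\kappa},\qquad\eta=2^{-n}.$$
Lemma 3 then applies to vectors with sum $c$ at any threshold up to $\epsilon$. Let $J$ be the least index with $w_J\le\eta$, so that $pJ\le n$. For an integer $r$, set
$$b=\Bigl\lceil\frac{768n^2s^2}{\delta^2}\Bigr\rceil,\qquad\rho^2=128rs^2,\qquad U=\sqrt n+\rho,\qquad K=\frac r{\lambda_J},\qquad\beta=8n^2\exp(-r/6).$$
Choose the least $r\ge4$ such that
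$$6UK\beta^{1/4}\le\eta.\tag{5}$$
Then $r=O(n+\log(2+s+1/\delta))$.

**Step 1: an ideal estimate.** For each pair, take two independent streams of independent copies of $B_e$, generated only as needed. Let $T_e$ be the position of the $r$th nonzero term in the first stream, and let $\hat d_e=r/T_e$. If $d_e=0$, set $\hat d_e=0$. Otherwise let $g_e$ be the mean of the first $bT_e$ terms of the second stream.

Call $e$ *resolved at level $t$* if $\hat d_e\ge\lambda_t$. With at most $(b+1)r/\lambda_t$ samples we can decide this and, if it holds, compute $\hat d_e$ and $g_e$. Define
$$\Psi_t(x)=\frac{\|x-Z\|^2}{\rho^2}+\sum_{e\text{ resolved at level }t}\frac{(\ell_e(x)-g_e)^2}{\hat d_e^{\,2}} .$$
Let $y$ minimise $\Psi_J$ among vectors with sum $c$ that satisfy $\ell_e(x)=\ell_e(\phi)$ for every pair unresolved at level $J$.

Given the first streams, $y-\phi$ is a weighted least-squares projection of errors with mean zero. So $\mathbb Ey=\phi$. Since projection does not increase norm,
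$$\frac{\|y-\phi\|^2}{\rho^2}+\sum_{e\text{ resolved at level }J}\frac{\ell_e(y-\phi)^2}{\hat d_e^{\,2}}\le W:=\frac{\|Z-\phi\|^2}{\rho^2}+\sum_{e:\,d_e>0}\frac{(g_e-\ell_e(\phi))^2}{\hat d_e^{\,2}}.\tag{6}$$
Each term of the last sum has mean at most $d_e\,\mathbb ET_e/(br^2)=1/(br)$. Therefore
$$\mathrm{MSE}(y)\le\mathrm{MSE}(Z)+\delta^2/6\le\rho^2,\tag{7}$$
where the second inequality uses $\mathrm{MSE}(Z)\le s^2$.

Let $G$ be the event that the following three conditions hold.

- $d_e/2\le\hat d_e\le2d_e$ for every pair.
- $W\le1/64$.
- Whenever $d_e>0$, each sign that $B_e$ takes with probability at least $d_e/4$ occurs among the first $T_e$ terms of the first stream.

By Chernoff bounds, the first condition fails for a given pair with probability at most $2\exp(-r/6)$. When it holds, Bernstein's inequality gives, for $0<u\le1$,
$$\Pr\bigl[|g_e-\ell_e(\phi)|>u\hat d_e\bigm|T_e\bigr]\le2\exp(-bru^2/6).$$
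This is at most $2\exp(-r)$ for $u^2=1/(128n^2)$. Also $\Pr[\|Z-\phi\|^2>\rho^2/128]\le2\exp(-r)$. The third condition fails for a given pair with probability at most $2(3/4)^r$. Altogether, $\Pr[G^c]\le\beta$.

On $G$, inequality (6) and the constraints on $y$ give $|\ell_e(y-\phi)|\le\hat d_e/8\le d_e/4$ for every pair. Since $\Pr[B_e=\pm1]=(d_e\pm\ell_e(\phi))/2$, it follows that on $G$,
$$|\ell_e(y)|\le3\hat d_e,\ \text{ and any nonzero sign of }\ell_e(y)\text{ occurs in the first stream by time }T_e.\tag{8}$$

**Step 2: cheap approximations.** For $t<J$, let $y_t$ minimise $\Psi_t$ among vectors with sum $c$ that satisfy $\ell_e(x)=0$ for every pair unresolved at level $t$. On $G$ such vectors exist, since $\mathrm{snap}_{2\lambda_t}(\phi)$ is one. We claim that on $G$,
$$\|y-y_t\|\le3\kappa\lambda_t.\tag{9}$$

Let $f=y-y_t$ and $u=\mathrm{snap}_{3\lambda_t}(f)$. Then $u$ has sum zero, and by (8), $\ell_e(u)=0$ for every pair unresolved at level $t$. So $u$ is a feasible direction in both minimisations, and $\Psi_J-\Psi_t$ is constant along it. Subtracting the two first-order conditions gives
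$$\frac{\langle f,u\rangle}{\rho^2}+\sum_{e\text{ resolved at level }t}\frac{\ell_e(f)\ell_e(u)}{\hat d_e^{\,2}}=0 .$$
Every summand is nonnegative, so $\langle f,u\rangle\le0$. Hence $\|f\|\le\|f-u\|\le3\kappa\lambda_t$.

**Step 3: a lottery for $y$.** We define $x_0,\dots,x_{J-1}$ in turn. Write
$$z_t=\frac{y-\sum_{k<t}pw_kx_k}{w_t},\qquad\hat z_t=\frac{y_t-\sum_{k<t}pw_kx_k}{w_t}.$$
Propose $x_t=\mathrm{snap}_\epsilon(\hat z_t)$. Accept the proposal if $y_t$ exists, $\|x_t\|\le U$, and every pair with $\ell_e(x_t)\ne0$ is resolved at level $t$ and has shown that sign in its first stream by time $T_e$. Otherwise evaluate the whole game and set $x_t=\phi$.

In all cases $x_t$ is strongly fair and has norm at most $U$. Moreover,
$$z_t=px_t+(1-p)z_{t+1},\qquad y=\sum_{t<J}pw_tx_t+w_Jz_J.\tag{10}$$

We show by induction that on $G$ every proposal is accepted, that $w_t\ell_e(z_t)$ lies between $0$ and $\ell_e(y)$, and that $\|z_t-y\|\le\frac52\kappa\epsilon pt$. The last two claims hold at $t=0$. Suppose they hold at $t$.

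By (9), $\|\hat z_t-z_t\|\le\epsilon/4$, so the proposal satisfies $\|x_t-z_t\|\le2\kappa\epsilon$. If $\ell_e(x_t)\ne0$, then $|\ell_e(\hat z_t)|>\epsilon$. Hence $\ell_e(z_t)$ has the same sign as $\ell_e(x_t)$, and $|\ell_e(z_t)|>\epsilon/2$. This has two consequences.

- First, $\ell_e(y)$ has that sign too, and $|\ell_e(y)|>w_t\epsilon/2\ge3\lambda_t$. By (8), the pair is resolved at level $t$ and the sign has been observed.
- Second, $|\ell_e(x_t)|\le|\ell_e(z_t)|+4\kappa\epsilon\le|\ell_e(z_t)|/p$. So $w_{t+1}\ell_e(z_{t+1})=w_t\bigl(\ell_e(z_t)-p\ell_e(x_t)\bigr)$ lies between $0$ and $w_t\ell_e(z_t)$. This also holds trivially if $\ell_e(x_t)=0$.

Next, $\|z_{t+1}-z_t\|=\frac p{1-p}\|z_t-x_t\|\le\frac52\kappa\epsilon p$. Since $pJ\le n$, both $x_t$ and $z_{t+1}$ lie within $\frac52\kappa\epsilon(n+1)=\delta/2$ of $y$. Their norms are at most $U$, because $\|\phi\|\le\sqrt n$ and $\|y-\phi\|\le\rho/8$. This completes the induction. By (8), it also shows that $z_J$ is strongly fair on $G$.

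Define $X$ as follows. With probability $pw_t$, for $t<J$, let $X=x_t$. With the remaining probability $w_J$, evaluate the whole game and compute $z_J$. In that case let $X=z_J$ if $z_J$ is strongly fair and has norm at most $U$, and let $X=\phi$ otherwise. Then $X$ is always strongly fair, and $\|X-\phi\|\le2U$.

**Step 4: removing the last bias.** Let $F\subseteq G^c$ be the event that $z_J$ would be rejected. By (10) and $\mathbb Ey=\phi$,
$$\Delta:=\phi-\mathbb EX=w_J\,\mathbb E[(z_J-\phi)\mathbf 1_F].$$
Also $w_J\|z_J-\phi\|\le\|y-\phi\|+2U$. By (7), the right side has $L^2$ norm at most $3U$. Hence $\|\Delta\|\le3U\sqrt\beta$.

The estimator $\varphi$ outputs $X$ with probability $1-\eta$. Otherwise it evaluates the whole game, which determines $\Delta$, and outputs
$$x^*=\phi+\frac{1-\eta}{\eta}\Delta .$$
Then $\mathbb E\varphi=\phi$, and $x^*$ has sum $c$.

To see that $x^*$ is strongly fair, suppose that $D_e\ge0$ always, so that $\ell_e(\phi)=d_e$. The opposite sign is symmetric. If $e$ is unresolved at level $J$, then $\ell_e(y)=d_e$ and every $\ell_e(x_t)$ is $0$ or $d_e$. By (10), $\ell_e(z_J-\phi)\ge0$ in this case.

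If $e$ is resolved at level $J$, its first stream has at least four nonzero terms by time $K$. Therefore
$$\Pr[F\text{ and }e\text{ resolved at level }J]\le\min\{\beta,(Kd_e)^4\}\le\sqrt\beta\,(Kd_e)^2 .$$
By Cauchy–Schwarz and (5), $\ell_e(\Delta)\ge-6UK\beta^{1/4}d_e\ge-\eta d_e$. Thus $\ell_e(x^*)\ge0$.

**Step 5: error and budget.** Given the streams and $Z$, on $G$ the vector $X$ has mean $y$ and lies within $\delta/2$ of $y$. Hence
$$\mathrm{MSE}(\varphi)\le\mathrm{MSE}(y)+\frac{\delta^2}4+4U^2\beta+\frac{9U^2\beta}\eta .$$
Since $K\ge1/\delta$, condition (5) gives $U^2\beta\le\eta^2\delta^2/36$. With (7), this yields $\mathrm{MSE}(\varphi)\le\mathrm{MSE}(Z)+\delta^2$.

The estimator draws its branch and the index $t$ first, and computes only what is needed. It evaluates the whole game with probability at most $w_J+\beta+\eta\le3\cdot2^{-n}$, which contributes at most $3$ to the expected budget. The streams contribute at most
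$$\sum_{t<J}pw_t\cdot\frac{2n^2(b+1)r}{\lambda_t}=O\bigl(n^{10}rs^2\delta^{-3}\bigr).$$

**Step 6: a small nonzero total.** Suppose $0<|c|<\delta/(2\sqrt n)$. Let $v^\circ$ be $v$ clipped to the interval with endpoints $v(\emptyset)$ and $v(N)$. After adding constants, the games
$$v_1=v^\circ/|c|,\qquad v_2=v-v^\circ$$
take values in $[0,1]$, and their totals are $\pm1$ and $0$. Both are nondecreasing functions of $v$, so both inherit every premise of F1, F2, F4 and F5 that $v$ satisfies. Also $\phi(v)=|c|\phi(v_1)+\phi(v_2)$.

Apply Steps 1–5 independently to the two games.

- For $v_1$, use the marginal vector of one uniform ordering as the base estimator, with scale $3\sqrt n$ and tolerance $1$. The result $\varphi_1$ has MSE at most $n+1$ and expected budget $O(n^{12})$.
- For $v_2$, use $Z$ minus $|c|$ times an independent marginal vector of $v_1$, with tolerance $\delta/2$. By the triangle inequality for Orlicz norms, the scale $s+3|c|\sqrt n\le3s$ is valid. The result $\varphi_2$ has MSE at most $\mathrm{MSE}(Z)+c^2n+\delta^2/4$.

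Then $|c|\varphi_1+\varphi_2$ is unbiased and strongly fair for $v$, and it meets the stated budget. Its MSE is at most $\mathrm{MSE}(Z)+c^2(2n+1)+\delta^2/4\le\mathrm{MSE}(Z)+\delta^2$. ∎
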